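# Aligning Hyperbolic Gaussians: a Sharp Threshold for the Tearing of Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal transport (OT) between Euclidean Gaussians is affine, and the hyperbolic linear layer has been proposed as its counterpart for wrapped Gaussians. We show that the true OT map on hyperbolic space behaves very differently. Take two well-conditioned wrapped Gaussians of scale $\sigma\ge1$ in dimension $d\ge2$, whose means and covariance shapes differ by a bounded amount $\Delta$. When $\sigma^d\Delta$ exceeds a constant, the OT map is discontinuous, with jumps of size at least $c\sigma\Delta^{1/d}$. This happens even between a Gaussian and a small translate of itself. The threshold is sharp: when $\sigma^d\Delta$ is small, the map is continuous on the ball of radius $\sigma^2$. The main tool is an approximation of the Kantorovich potentials by those of a transport problem on a tree. It is uniform over the whole space, and holds for a general class of densities in pinched negative curvature. As a consequence, the squared risk of estimating the map is at least of order $n^{-1/2}$, against $n^{-1}$ for Euclidean Gaussians.

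## 1 Introduction

Hyperbolic space is a standard host for hierarchical data [3]: distance to a root encodes depth, and direction encodes the branch. To align two such representations, one can transport the distribution of the first onto that of the second at least cost. Alvarez-Melis et al. [2] and Hoyos-Idrobo [1] do so by fitting a hyperbolic neural network [5] to an OT problem.

The basic model in this setting is the wrapped Gaussian [4]. Hoyos-Idrobo [1, Theorem 3] observes that a hyperbolic linear layer carries one wrapped Gaussian to another, and interprets this layer as a Monge map. That computation takes place in a tangent space. It leaves open what the optimal map for the hyperbolic distance is, and whether a continuous model can represent it.

**Our contributions.** We find the threshold at which the optimal map between wrapped Gaussians tears (Theorem 1). It tears when the mass that must change branch exceeds a constant multiple of the mass of the unit ball around the root. Above the threshold, we describe the map through one-dimensional problems (Theorem 2) and prove that it has a set of jumps of codimension one (Theorem 3). These two theorems need neither Gaussian densities nor constant curvature. We also show that the linear layer is optimal only when it is a dilation, and that tearing slows down estimation.

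**Notation.** We fix $d\ge2$ and $K\ge1$. Positive constants $c,C$ depend only on $d$, $K$ and any subscript, and $A\asymp B$ means $cB\le A\le CB$. We use polar coordinates $x=(r,\theta)$ and $y=(s,\theta')$ around a root $o$, and write $\alpha$ for the angle between $\theta$ and $\theta'$.

## 2 Background

Throughout, $\mathcal M$ is a complete, simply connected $d$-manifold with sectional curvatures in $[-K,-1]$. The main example is the hyperbolic space $\mathbb H^d$ of curvature $-1$.

### 2.1 Optimal transport

**The Monge problem.** Minimizing the mean of $\operatorname{dist}^2/2$ over couplings of $\mu$ and $\nu$ amounts to maximizing the mean of
$$b(x,y)=\tfrac12\big(r^2+s^2-\operatorname{dist}(x,y)^2\big).$$
We have $-rs\le b\le rs$, with $b=rs$ on a common ray. On $B(o,R)$, the function $b$ is $CR$-Lipschitz in each variable.

Let $\mu,\nu$ have positive densities and finite second moments. By [6, 7, 8], the optimal coupling $\pi$ is unique and is induced by a map $T$. There are integrable potentials
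$$u(x)=\sup_y\{b(x,y)-v(y)\},\qquad v(y)=\sup_x\{b(x,y)-u(x)\}.$$
The coupling $\pi$ is carried by the *contact pairs*, those with $u(x)+v(y)=b(x,y)$, and $T(x)=\operatorname{Exp}_x\nabla(u-r^2/2)$. The potentials are locally semiconvex and the suprema are attained.

The last two facts are proved in [7] in the interior of the domain of the potential, which here is all of $\mathcal M$. Indeed, if $u(x)=\infty$, a maximizing sequence $y_k$ escapes to infinity. Along a subsequence, all points of some fixed ball are closer to $y_k$ than $x$ is. Then $u=\infty$ on that ball, contradicting integrability.

**Local regularity.** We use the following theorem of De Philippis and Figalli [9, Theorem 4.3]. Let $B_{1/3}\subset\mathcal C_1,\mathcal C_2\subset B_3\subset\mathbb R^d$ be closed sets. Let a $\mathsf c$-convex potential, whose $\mathsf c$-subdifferential maps $\mathcal C_1$ into $B_3$, transport a density on $\mathcal C_1$ to a density on $\mathcal C_2$. There is $\delta_0>0$ such that the potential is $C^1$ on $B_{1/7}$ provided that:

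- both densities are within $\delta_0$ of $1$ on these sets;
- $\|\mathsf c(\xi,\eta)+\xi\cdot\eta\|_{C^3(B_3\times B_3)}\le\delta_0$;
- the potential is within $\delta_0$ of $|\xi|^2/2$ on $B_3$.

### 2.2 Hyperbolic spaces

**Law of cosines.** By comparison,
$$\cosh\operatorname{dist}(x,y)\ge\cosh(r-s)+2\sinh r\,\sinh s\,\sin^2(\alpha/2),\tag{1}$$
with equality in $\mathbb H^d$. The right side is at least $\sin^2(\alpha/2)\cosh(r+s)$. With $\ell=1+2\log(\pi/\alpha)$, this gives
$$\operatorname{dist}(x,y)\ge r+s-\ell,\qquad b(x,y)\le-rs+\ell\,(r+s).\tag{2}$$

**Wrapped Gaussians.** We write $\mathcal N_{\mathbb H}(m,\Sigma)=(\operatorname{Exp}_m)_\sharp\mathcal N(0,\Sigma)$, with $\Sigma$ expressed in an orthonormal frame. Frames at two points are identified by parallel transport along the geodesic between them. In this notation, the layer $x\mapsto m_2\oplus\mathbf A^{\otimes}(-m_1\oplus x)$ of [1] is
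$$x\mapsto\operatorname{Exp}_{m_2}(\mathbf A\operatorname{Log}_{m_1}x),\tag{3}$$
after an orthogonal factor is absorbed into $\mathbf A$.

## 3 Related work

**Regularity of OT maps.** Negative curvature violates the Ma–Trudinger–Wang condition [10]. Loeper [11] deduced that *some* smooth positive densities have a discontinuous optimal map. These densities are built for the purpose, for instance by mollifying atoms [12, Example 3.8]. Our jumps come from disconnected contact sets, as his do, but his argument does not decide what happens for a prescribed pair. In the other direction, Warren [14] proves regularity for Gaussians restricted to a ball when the cost is nearly Euclidean. De Philippis and Figalli [9] prove smoothness outside a closed null set. Lee and Li [13] find other hyperbolic costs that satisfy the condition. We know of no earlier discontinuity result for wrapped Gaussians.

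**Large-scale geometry.** Bertrand and Kloeckner [15] study Wasserstein spaces over Hadamard spaces, including trees. Yokota [16] studies metric-measure limits of radial hyperbolic distributions. Our problem needs control at every point, since a continuous map could bridge an apparent jump through an exponentially thin set.

**Mapping estimation.** The Euclidean Gaussian map can be estimated at the parametric rate [17]. For a discrete target, the minimax squared risk is $n^{-1/2}$ [18]. Recent estimators on manifolds use entropic barycentric projections [19, 20].

## 4 Aligning Hyperbolic Gaussians

All proofs are in the appendix.

### 4.1 The threshold

Let $\mu=\mathcal N_{\mathbb H}(m_1,\Sigma_1)$ and $\nu=\mathcal N_{\mathbb H}(m_2,\Sigma_2)$ satisfy
$$\sigma\ge1,\qquad\operatorname{dist}(m_1,m_2)\le K,\qquad K^{-1}\sigma^2\,\mathrm{Id}\le\Sigma_i\le K\sigma^2\,\mathrm{Id}.\tag{4}$$
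Define the shapes $\hat\Sigma_i=\Sigma_i/(\det\Sigma_i)^{1/d}$ and the mismatch
$$\Delta=\operatorname{dist}(m_1,m_2)+\|\hat\Sigma_1-\hat\Sigma_2\|.$$
We say that $T$ *jumps by $j$ at $x$* if every neighborhood of $x$ contains two sets of positive measure whose images are at distance at least $j$.

**Theorem 1.** *There are $c,C>0$ such that the following holds under (4).*

*(a) If $\sigma^d\Delta\ge C$, then $T$ jumps by $c\sigma\Delta^{1/d}$ on a subset of $B(m_1,C\sigma\Delta^{1/d})\cap B(m_1,\sigma^2)$ of positive $(d-1)$-dimensional Hausdorff measure.*

*(b) If $\sigma^d\Delta\le c$, then $T$ is continuous on $B(m_1,K\sigma^2)$.*

The ball in (b) has probability at least $1-Ce^{-c\sigma^2}$. By (a), translating a wide isotropic Gaussian by only $C\sigma^{-d}$ tears the map. Every continuous model then has uniform error at least $c\sigma\Delta^{1/d}$.

Curvature $-k^2$ is handled by multiplying all lengths by $k$. Thus any two concentric Gaussians with non-proportional covariances have a discontinuous optimal map once the curvature is negative enough.

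### 4.2 Transport on the tree of rays

From now on we multiply $\mu$ and $\nu$ by $\sigma^d$, which changes neither $T$ nor the potentials. Write $\mu=f\,dr\,d\theta$ and $\nu=g\,dr\,d\theta$, and set
$$F_\theta(r)=\int_0^rf(t,\theta)\,dt,\qquad G_\theta(s)=\int_0^sg(t,\theta)\,dt,$$
$$h(\theta)=F_\theta(\infty)-G_\theta(\infty),\qquad P=\|h\|_\infty^{1/d}.$$
So $h(\theta)$ is the excess mass on the ray $\theta$.

**Definition 1.** A density is *regular* at scale $\sigma\ge1$ if it equals $r^{d-1}e^{-W}$, where $W$ is $C^1$ for $r>0$ and
$$\frac{r^2}{K\sigma^2}-K\le W\le K\Big(1+\frac{r^2}{\sigma^2}\Big),\qquad|\nabla_\theta W|\le K\Big(1+\frac{r^2}{\sigma^2}\Big),$$
$$\frac r{K\sigma^2}-\frac Kr\le\partial_rW\le\frac{Kr}{\sigma^2}+\frac Kr.$$
The pair $(\mu,\nu)$ is *admissible* if $f$ and $g$ are regular, $P>0$, and $\|\nabla h\|_\infty\le KP^d$.

Regularity gives $P\le C\sigma$. Wrapped Gaussians with $\Delta>0$ are admissible, with $P\asymp\sigma\Delta^{1/d}$ (Lemma 6). Another example comes from any two fixed Euclidean densities $e^{-V_i}$ with different angular marginals and with $\nabla^2V_i$ bounded between positive constants. Dilated by $\sigma$ and wrapped at $o$, they are admissible for a fixed $K$, with $P$ proportional to $\sigma$.

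**Transport along a ray.** Matching equal tail masses on the ray $\theta$ gives the increasing curve
$$\Gamma_\theta=\{(r,s)\in[0,\infty)^2:F_\theta(r)-G_\theta(s)=h(\theta)\}.$$
It starts at a point $(r_*(\theta),s_*(\theta))$ on a coordinate axis. Put $R_+=\max r_*$ and $R_-=\max s_*$, and define
$$\tau_\theta(r)=G_\theta^{-1}\big((F_\theta(r)-h(\theta))_+\big),\qquad\tau^*_\theta(s)=F_\theta^{-1}\big((G_\theta(s)+h(\theta))_+\big).$$
Let $p_\theta(r)=\int_0^r\tau_\theta$ and $q_\theta(s)=\int_0^s\tau^*_\theta$. Young's inequality gives $p_\theta(r)+q_\theta(s)\ge rs$, with equality on $\Gamma_\theta$.

**Transport across the root.** Let $\varsigma:[0,R_+]\to[0,R_-]$ be nonincreasing, extend it by zero, and put $I=\int\varsigma$. Define
$$U(r)=\frac I2-\int_0^r\varsigma,\qquad V(s)=\frac I2-\int_0^\infty\min(\varsigma,s).$$
Both functions are nonincreasing, from $I/2$ to $-I/2$, and
$$\Lambda(r,s):=U(r)+V(s)+rs=\int_0^r(s-\varsigma)_++\int_r^\infty(\varsigma-s)_+\ge0,\tag{5}$$
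with equality when $s=\varsigma(r)$.

Along $\Gamma_\theta$, the function $U(r)+V(s)-rs$ starts nonnegative and decreases strictly to $-\infty$. Let $(r_0(\theta),s_0(\theta))$ be its unique zero, which is continuous in $\theta$. Let $\mu_{\rm in}$ and $\nu_{\rm in}$ be the restrictions of $\mu$ and $\nu$ to $\{r\le r_0\}$ and $\{s\le s_0\}$. They have equal masses because $\int h=0$.

**Lemma 1.** *For an admissible pair, one can choose $\varsigma$ to be a decreasing homeomorphism of $[0,R_+]$ onto $[0,R_-]$ that sends the radial marginal of $\mu_{\rm in}$ to that of $\nu_{\rm in}$. Moreover $r_0\le R_+$ and $s_0\le R_-$.*

Fix such a $\varsigma$. The *tree plan* $\bar\pi$ couples $\mu_{\rm in}$ with $\nu_{\rm in}$ in any way that has $s=\varsigma(r)$. It sends every other point $(r,\theta)$ to $(\tau_\theta(r),\theta)$. Let
$$\kappa(\theta)=U(r_0)-p_\theta(r_0)=q_\theta(s_0)-V(s_0).$$
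The *tree potentials* are
$$\bar u(r,\theta)=\max\{U(r),\,p_\theta(r)+\kappa(\theta)\},\qquad\bar v(s,\theta)=\max\{V(s),\,q_\theta(s)-\kappa(\theta)\}.$$
The first entries are active up to $r_0$ and $s_0$, and the second entries beyond.

We have $\bar u+\bar v\ge-rs$ always, and $\bar u+\bar v\ge rs$ on a common ray. One of these is an equality $\bar\pi$-almost everywhere. So $\bar\pi$ is optimal on the tree in which distinct rays meet only at $o$, and
$$\bar u+\bar v\le b\qquad\bar\pi\text{-a.e.}\tag{6}$$
The construction is symmetric in $\mu$ and $\nu$.

### 4.3 Analysis: the optimal map

**Quality of the approximation.** The tree potentials have size $P^2$ near the root and grow quadratically. The error below is of lower order and holds at every point.

**Theorem 2.** *Let $(\mu,\nu)$ be admissible on $\mathcal M$, with $P\ge C$. After adding opposite constants to $u$ and $v$,*
$$\sup_{\mathcal M}|u-\bar u|+\sup_{\mathcal M}|v-\bar v|\le CP^{2-\frac1{3d}}.$$
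*For $\varepsilon>0$ and $P\ge C_\varepsilon$, every contact pair $(x,y)$ satisfies:*

*(i) if $r\ge r_0(\theta)+\varepsilon P$, then $|\operatorname{Log}_oy-\tau_\theta(r)\,\theta|\le\varepsilon P$;*

*(ii) if $\varepsilon P\le r\le r_0(\theta)-\varepsilon P$, then $|s-\varsigma(r)|\le\varepsilon P$ and $\operatorname{dist}(x,y)\ge r+s-C\log P$.*

Thus deep points keep their direction. Shallow points cross near the root, with their order of depth reversed. The map cannot pass continuously from one behavior to the other.

**Theorem 3.** *Let $(\mu,\nu)$ be admissible on $\mathcal M$, with $P\ge C$. Then $R_+\asymp P$, and $T$ jumps by $cP$ on a relatively closed set that disconnects the shell $\Omega=\{R_+/4<r<3R_+/4\}$. In particular, this set has positive $(d-1)$-dimensional measure.*

**Link with the linear layer.** Below the threshold, the layer is still not exactly optimal.

**Proposition 1.** *Let $\mathbf A$ be invertible and let $\mu$ be a wrapped Gaussian. The layer (3) is the optimal map from $\mu$ to its image if and only if $m_1=m_2$ and $\mathbf A=a\,\mathrm{Id}$ with $a>0$.*

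**Sample complexity.** Euclidean Gaussians satisfying (4) allow squared risk $O(1/n)$, since their map depends smoothly on the parameters. In the next statement, $\mu$ and $\nu$ are probability measures.

**Corollary 1.** *Let $\mu,\nu$ be as in Theorem 1(a). For an isometry $\Phi$, let $T_\Phi$ be the optimal map between the wrapped Gaussians $\Phi_\sharp\mu$ and $\Phi_\sharp\nu$. For large $n$, every estimator $\hat T$ based on $n$ samples from each satisfies*
$$\sup_\Phi\ \mathbb E\int\operatorname{dist}(\hat T,T_\Phi)^2\,d\Phi_\sharp\mu\ \ge\ c_{\mu,\nu}\,n^{-1/2}.$$

## 5 Discussion

Quadratic OT in negative curvature repairs an imbalance between branches by rerouting shallow points through the root. Once the imbalance exceeds the mass available there, the map tears. Models for hyperbolic alignment with this cost should therefore allow jumps.

Our constants depend on the dimension and are not explicit. Theorem 1(b) says nothing about the tail beyond radius $K\sigma^2$, and we do not prove an upper bound matching Corollary 1.

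## Appendix: Proofs of main theorems

### A.1 The tree problem

**Proof of Lemma 1.** If $r_0>R_+$, then $s_0>0$ and $U(r_0)+V(s_0)\le0<r_0s_0$, which is impossible. So $r_*\le r_0\le R_+$, and likewise $s_*\le s_0\le R_-$. The radial marginals of $\mu_{\rm in}$ and $\nu_{\rm in}$ therefore have positive densities on $(0,R_+)$ and $(0,R_-)$, and no mass elsewhere. Their decreasing rearrangement $\tilde\varsigma$ is a homeomorphism.

The nonincreasing functions $[0,R_+]\to[0,R_-]$ form a compact convex subset of $L^1$. Convergence of $\varsigma$ in $L^1$ gives uniform convergence of $U$ and $V$. This gives pointwise convergence of $(r_0,s_0)$, and then of $\tilde\varsigma$. So $\varsigma\mapsto\tilde\varsigma$ is continuous, and Schauder's theorem gives a fixed point. ∎

In the rest of A.1 and in A.2, the pair is admissible.

**Lemma 2.** *We have $r_*^d\asymp h_+$ and $s_*^d\asymp h_-$. Along $\Gamma_\theta$, we have $d(s^d)/d(r^d)\asymp1$, and hence $P+r\asymp P+s$. Moreover*
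$$|\nabla_\theta\,\tau_\theta(r)^d|\le C(P+r)^d.$$

*Proof.* Let $\bar F,\bar G$ be the tail integrals of $f,g$, so that $\bar F(r)=\bar G(s)$ on $\Gamma_\theta$. Regularity gives
$$ce^{-Cr^2/\sigma^2}\le\sigma^{-d}\bar F(r)\le Ce^{-cr^2/\sigma^2},$$
and the same for $\bar G$. Hence $\sigma+r\asymp\sigma+s$. There are two cases.

Suppose $\min(r,s)\le\sigma$. Then $f(t,\theta)\asymp g(t,\theta)\asymp t^{d-1}$ for $t\le\max(r,s)$. This gives the estimates on $r_*$, $s_*$ and $ds/dr=f(r)/g(s)$. Differentiating the equation of $\Gamma_\theta$ gives
$$g(s)|\nabla_\theta\tau|\le|\nabla_\theta F|+|\nabla_\theta G|+|\nabla h|\le C(r^d+s^d+P^d).\tag{7}$$

Otherwise $r\asymp s$ and both exceed $\sigma$. Since $-\partial_t\log f\asymp t/\sigma^2$ for $t\ge C\sigma$, we have
$$\bar F(r)\asymp f(r)\,\sigma^2/r,\qquad\int_r^\infty(1+t^2/\sigma^2)f\,dt\le Crf(r),$$
and similarly for $g$. Hence $f(r)\asymp g(s)$, and
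$$g(s)|\nabla_\theta\tau|\le|\nabla_\theta\bar F|+|\nabla_\theta\bar G|\le Cr\,g(s).\tag{8}$$
Both cases give the stated bounds. ∎

**Lemma 3.** *The following statements and their counterparts for $\nu$ hold.*

*(i) $R_+\asymp P$, and the radial density of $\mu_{\rm in}$ on $(0,R_+)$ lies between $cr^{d-1}(1-r/R_+)^{d-1}$ and $Cr^{d-1}$.*

*(ii) $\bar u-U\ge c(r-r_0)_+^2$, and $\bar u\ge cr^2-CP^2$.*

*(iii) $|\bar u(r,\theta)-\bar u(r,\theta')|\le C(P+r)^2\alpha^{1/d}$.*

*Proof.* (i) We have $|h|\ge P^d/2$ on a cap of radius $c$. As $\int h=0$, both $\max h_+$ and $\max h_-$ are at least $cP^d$. So $R_\pm\asymp P$.

At a maximizer of $r_*$ we have $h-F_\theta(r)\ge cP^d(1-r/R_+)$. The left side is $CP^d$-Lipschitz in $\theta$. Thus $r<r_*\le r_0$ on a cap of radius $c(1-r/R_+)$. The density bounds follow from $f\asymp r^{d-1}$.

(ii) Lemma 2 gives $\tau_\theta(t)\ge c(t-r_0)$ for $t\ge r_0$. Integrate, and use that $U$ is nonincreasing with $|U|\le CP^2$.

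(iii) Lemma 2 gives $|\tau_\theta(r)-\tau_{\theta'}(r)|\le C(P+r)\alpha^{1/d}$. So the bound holds for $p$, and by symmetry for $q$. It remains to treat $\kappa$. Denote quantities at $\theta'$ by primes.

If $r_0'\ge r_0$, then $\kappa'\le U(r_0)-p_{\theta'}(r_0)\le\kappa+CP^2\alpha^{1/d}$.

If $r_0'<r_0$, then $s_0'=\tau_{\theta'}(r_0')\le s_0+CP\alpha^{1/d}$. The function $q_\theta-V$ is nondecreasing and $CP$-Lipschitz on $[0,CP]$. So $\kappa'=q_{\theta'}(s_0')-V(s_0')$ obeys the same bound. Exchanging $\theta$ and $\theta'$ completes the proof. ∎

We measure the failure of the tree potentials to be feasible on $\mathcal M$ by
$$E(x,y)=b(x,y)-\bar u(x)-\bar v(y),\qquad\bar E(x)=\sup_yE(x,y).$$
We have $\bar E\ge0$. To see this, take $y=(\tau_\theta(r),\theta)$ if $r\ge r_0$. Otherwise take $y$ at depth $\varsigma(r)$ on a ray where $s_0=R_-$.

Put $\bar P=\max(P,2)$ and $Z=\bar P+r$.

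**Lemma 4 (Staying or crossing).** *Fix $M\ge1$. If $E(x,y)\ge-\bar P^2$, then $\bar P+s\asymp Z$ and one of the following holds.*

*(S) We have $\alpha\le Z^{-d(M+2)}$ and*
$$E\le CZ^{-M}-[rs-b]-[\bar u(r,\theta)+\bar v(s,\theta)-rs].$$

*(X) We have $\operatorname{dist}(x,y)\ge r+s-C_M\log Z$, $\ b+rs\le C_MZ\log Z$, and*
$$E\le C_MZ\log Z-[\bar u(x)-U(r)]-\Lambda(r,s).$$

*Consequently $\bar E\le CZ\log Z$ everywhere, and*
$$\bar E(x)\le CZ^{-M}\quad\text{if }\ r-r_0(\theta)\ge\max(C_M,P^{2/3}/2).\tag{9}$$

*Proof.* Lemma 3(ii) gives $rs\ge c(r^2+s^2)-C\bar P^2$, whence $\bar P+s\asymp Z$. If $\alpha\le Z^{-d(M+2)}$, apply Lemma 3(iii) to $\bar v$. Otherwise apply (2) and $\bar v\ge V$.

All the subtracted terms are nonnegative. Under the condition in (9) we have $Z\le C(r-r_0)^{3/2}$, so $\bar u-U\ge cZ^{4/3}$. Then (X) forces $E<0$. ∎

### A.2 A maximum principle

The next lemma passes from a bound near the root to a bound everywhere. It uses exponential moments with growing exponents, in the spirit of Moser's iteration [21]. Let
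$$w=\bar v-v,\qquad Y_R=\{(s,\theta):s\le\tau_\theta(r_0(\theta)+R)\}.$$

**Lemma 5.** *If $R\ge\max(C,P^{2/3})$, then*
$$\sup_{\mathcal M}w\le\sup_{Y_R}w+C/R.$$
*The symmetric statement holds for $\bar u-u$.*

*Proof.* Let $\tilde u=\bar u+\bar E=\sup_y\{b(\cdot,y)-\bar v(y)\}$. Set
$$z=u-\tilde u,\qquad\operatorname{gap}(x,y)=\tilde u(x)+\bar v(y)-b(x,y)\ge0.$$
From $u+v\ge b$, with equality on contact pairs, we get
$$z(x)\le w(y)\ \text{ on contact pairs},\qquad w(y)\le z(x)+\operatorname{gap}(x,y)\ \text{ on all pairs}.\tag{10}$$
Put $\beta=R^3$, $S=\sup_{Y_R}w$ and $N=6d+\lceil K\rceil$.

*Step 1: a coupling that leaves mass unused.* Parametrize the complement of $Y_R$ by $y=(\tau_\theta(\rho),\theta)$ with $\rho>r_0+R$. In these variables, $\nu=f(\rho,\theta)\,d\rho\,d\theta$. Pair $y$ with $x=(r,\theta)$, where
$$r=\rho-\rho^{-N}.$$
Lemma 2 gives $\tau_\theta(\rho)-\tau_\theta(r)\le C\rho^{1-N/d}\le C\rho^{-5}$. By (9) with $M=N+5$,
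$$\operatorname{gap}(x,y)=\bar E(x)+\int_r^\rho\big(\tau_\theta(\rho)-\tau_\theta(t)\big)\,dt\le C\rho^{-N-5}.$$
Hence $\beta\operatorname{gap}\le C\rho^{-N-2}$. For large $R$, regularity gives $\log(f(\rho)/f(r))\le(d+K)\rho^{-N-1}$. Also $dr/d\rho=1+N\rho^{-N-1}$. Since $N\ge d+K+2$, we obtain
$$e^{\beta\operatorname{gap}(x,y)}f(\rho,\theta)\,d\rho\le\big(1-(1+r)^{-N-1}\big)f(r,\theta)\,dr.\tag{11}$$

*Step 2: an exponential moment.* For $L>0$, the function $\Psi(t)=\min(e^{\beta t},L)$ is bounded and nondecreasing. It satisfies $\Psi(t+t')\le e^{\beta t'}\Psi(t)$ for $t'\ge0$. By (10) and (11),
$$\int\Psi(z)\,d\mu\le\int\Psi(w)\,d\nu\le\nu(Y_R)e^{\beta S}+\int\big(1-(1+r)^{-N-1}\big)\Psi(z)\,d\mu.$$
Subtract and let $L\to\infty$. Since $\nu(Y_R)\le C(P+R)^d$, we get
$$\int(1+r)^{-N-1}e^{\beta z}\,d\mu\le CR^{2d}e^{\beta S}.\tag{12}$$

*Step 3: a pointwise bound.* Take $y=(\tau_\theta(\rho),\theta)\in Y_{2R}\setminus Y_R$, so that $\rho\le CP+2R\le CR^{3/2}$. Let $B$ be the ball of radius $R^{-3}$ around $(\rho,\theta)$.

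By Lemma 4, the supremum defining $\tilde u$ can be restricted to $s\le CZ$. So $\operatorname{gap}(\cdot,y)$ is $CR^{3/2}$-Lipschitz on $B$. At the center it equals $\bar E$, which is at most $C/R$ by (9). Thus (10) gives $z\ge w(y)-C/R$ on $B$.

By the lower curvature bound, $B$ contains a polar box of radial width $cR^{-3}$ and angular radius $cR^{-3}e^{-C\rho}$. Also $\rho/\sigma\le CR$, because $P\le C\sigma$. So $\mu(B)\ge e^{-CR^2}$. Restricting (12) to $B$ gives
$$w(y)\le S+C/R+CR^2/\beta\le S+C/R.$$
Finally, apply this bound with $R,2R,4R,\dots$ and add the errors. ∎

We also record a consequence of (6) and of the fact that $\pi$ and $\bar\pi$ have the same marginals:
$$0\le\int(u+v-\bar u-\bar v)\,d\bar\pi=\int E\,d\pi\le\int\bar E\,d\mu.\tag{13}$$
The first integrand is nonnegative $\bar\pi$-almost everywhere.

### A.3 Approximation and tearing

**Proof of Theorem 2.** Put $\gamma=1/(3d)$.

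*Near the root.* Lemma 4 and $f\le Cr^{d-1}$ give $\int\bar E\,d\mu\le CP^{d+1}\log P$. The inner part of $\bar\pi$ has mass $\asymp P^d$. Cut it, according to $r$, into $n=\lceil\sqrt P\,\rceil$ consecutive slabs of equal mass. By Lemma 3(i), each slab has width at most $CPn^{-1/d}$ in both $r$ and $s$.

In slab $i$, choose a pair $(x_i,y_i)$ with $s_i=\varsigma(r_i)$ at which
$$D_i=u(x_i)+v(y_i)+r_is_i\ge0$$
is at most the average of this quantity over the slab. By (13), $\sum_iD_i\le CnP\log P$.

Let $\delta_i=u(x_i)-U(r_i)$, and normalize the potentials by $\delta_1=0$. Since $u+v\ge b\ge-rs$, all $x$ and $y$ satisfy
$$u(x)\ge U(r)+\delta_i-D_i-\Lambda(r,s_i),\qquad v(y)\ge V(s)-\delta_i-\Lambda(r_i,s).\tag{14}$$
By (5), $\Lambda(r,s_i)\le|r-r_i|\,|\varsigma(r)-s_i|$, and the symmetric bound holds for $\Lambda(r_i,s)$. Applying (14) to neighboring slabs gives
$$|\delta_{i+1}-\delta_i|\le D_i+D_{i+1}+|r_{i+1}-r_i|\,|s_{i+1}-s_i|.$$
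Summing, $\max_i|\delta_i|\le C(nP\log P+P^2n^{-1/d})\le CP^{2-\gamma}$.

Now use (14) with $s_i$ closest to $\varsigma(r)$, and with $r_i$ closest to $\varsigma^{-1}(s)$, the inverse being extended by zero. At depths up to $CP$ this gives
$$u\ge U-CP^{2-\gamma},\qquad v\ge V-CP^{2-\gamma}.$$

*Everywhere.* Take $R=P^{2/3}$. On $Y_R$, Lemma 2 gives $s\le s_0+C(P^{d-1}R)^{1/d}=s_0+CP^{1-\gamma}$. So $\bar v-V\le CP^{2-\gamma}$ there. Lemma 5 now yields $v\ge\bar v-CP^{2-\gamma}$ on $\mathcal M$.

It follows that $u\le\bar u+\bar E+CP^{2-\gamma}$, and $\bar E\le CP\log P$ by Lemma 4. Exchanging $\mu$ and $\nu$ gives the other two inequalities. In particular,
$$E\ge-CP^{2-\gamma}\quad\text{on contact pairs}.\tag{15}$$
We apply Lemma 4 to these pairs, with $M=1$.

*Proof of (i).* Here $\bar u-U\ge c_\varepsilon Z^2$, which excludes (X). By (S) and (15), $s\alpha\le C$ and
$$p_\theta(r)+q_\theta(s)-rs\le CP^{2-\gamma}.$$
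The left side is convex in $s$, with minimum zero at $\tau_\theta(r)$. By Lemma 2, its second derivative is at least $c_\varepsilon$ within distance $c_\varepsilon P$ of that point. This proves (i) for large $P$.

*Proof of (ii).* By Lemma 3(i), on $[\varepsilon P/2,R_+-\varepsilon P/2]$ we have $\varsigma\ge c_\varepsilon P$, and $\varsigma$ is bi-Lipschitz with constant $C_\varepsilon$. The last bracket in (S) is at least $U(r)-U(r_0)\ge c_\varepsilon P^2$, which excludes (S).

Now (X) gives the distance bound and $\Lambda(r,s)\le CP^{2-\gamma}$. By (5), $|s-\varsigma(r)|\ge\varepsilon P$ would force $\Lambda(r,s)\ge c_\varepsilon P^2$. ∎

**Proof of Theorem 3.** Let $(x,y)$ be a contact pair with $x\in\Omega$. Lemma 4 gives $s\le CP$. Lemma 3(i) gives $U(r)+I/2=\int_r^{R_+}\varsigma\ge cP^2$, and $V(s)\ge I/2-R_+s$ by definition. By (15),
$$rs\ge b\ge U(r)+V(s)-CP^{2-\gamma}\ge cP^2-R_+s.$$
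So $s\ge cP$. Either alternative of Lemma 4 puts $b$ within $CP^{2-\gamma}$ of $\pm rs$. Therefore
$$|b(x,y)|\ge cP^2\quad\text{for every contact pair with }x\in\Omega,\tag{16}$$
with positive sign in case (S) and negative sign in case (X).

Both signs occur on open sets. At a maximizer of $r_*$ we have $r_0=R_+$, and the proof of (ii) gives (X) on all nearby rays in $\Omega$. At a maximizer of $s_*$ we have $s_0=s_*$ and hence $r_0=0$. The proof of (i) gives (S) on all nearby rays in $\Omega$.

Let $A_\pm\subset\Omega$ be the support of the volume measure restricted to $\{\pm b(x,Tx)>0\}$. These relatively closed sets cover $\Omega$, and neither equals $\Omega$. So $A_+\cap A_-$ disconnects $\Omega$. By (16) and the Lipschitz bound on $b$, the map $T$ jumps by $cP$ at each point of $A_+\cap A_-$.

Finally, a closed set of zero $(d-1)$-dimensional measure cannot disconnect a connected open set. ∎

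### A.4 Wrapped Gaussians

Take $o=m_1$ and $a=(\det\Sigma_2/\det\Sigma_1)^{1/(2d)}$. The *dilation by $a$* is the map $(r,\theta)\mapsto(ar,\theta)$. The cost
$$\mathsf c_a(x,y)=\frac{ar^2}2+\frac{s^2}{2a}-b=\frac{(s-ar)^2}{2a}+(rs-b)\tag{17}$$
is equivalent to $-b$. It is nonnegative and vanishes exactly on the graph of the dilation. So dilations are optimal, and $T$ is a dilation when $\Delta=0$.

**Lemma 6.** *Assume (4) and $\Delta>0$. Then $(\mu,\nu)$ is admissible with a constant depending only on $d$ and $K$, and $P^d\asymp\sigma^d\Delta$. If $g_0$ is the density of the dilation of $\mu$ by $a$, then*
$$|\log(g/g_0)|\le C\Delta(1+r^2/\sigma^2),\qquad|\tau_\theta(r)-ar|\le C(P+\Delta r).\tag{18}$$

*Proof. Regularity.* Let $\Phi_t$ be the translation by $t=\operatorname{dist}(m_1,m_2)$ that takes $m_1$ to $m_2$, with unit direction $\mathsf n$. Its generator is the Killing field
$$\dot r=\theta\cdot\mathsf n,\qquad\dot\theta=\coth r\,\big(\mathsf n-(\theta\cdot\mathsf n)\theta\big).\tag{19}$$
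Write $(\rho,\zeta)=\Phi_{-t}(r,\theta)$. Then $g=r^{d-1}e^{-W}$, where
$$W=\frac{\rho^2}2\,\zeta^\top\Sigma_2^{-1}\zeta+(d-1)\log\frac{r\sinh\rho}{\rho\sinh r}+\frac12\log\det\frac{2\pi\Sigma_2}{\sigma^2}.$$
For $r\le K+1$, this is a smooth function of the point and of $(t,\Sigma_2/\sigma^2)$, with bounded derivatives.

For $r\ge K+1$, equation (19) shows that $\rho-r$ and $\zeta$ are smooth functions of $(t,e^{-2r},\theta)$ on a compact set. Hence $\partial_rW=\rho\,\zeta^\top\Sigma_2^{-1}\zeta+O(1/r)$. Also, the first and second derivatives of $W$ in $(t,\theta,\Sigma_2/\sigma^2)$ are $O(1+r^2/\sigma^2)$. This proves that $g$ is regular, and the case $t=0$ covers $f$.

*Upper bound on $h$.* For $\lambda\in[0,1]$, consider the target with mean $\Phi_{\lambda t}(o)$ and covariance $(1-\lambda)a^2\Sigma_1+\lambda\Sigma_2$. Along this path,
$$|\partial_\lambda W|+|\partial_\lambda\nabla_\theta W|\le C\Delta(1+r^2/\sigma^2).$$
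At $\lambda=0$ the density is $g_0$ and $h=0$. This gives the first part of (18), and $\|h\|_{C^1}+\|\partial_\lambda h\|_\infty\le C\sigma^d\Delta$ along the path.

*Lower bound on $h$.* By (19), the derivative of $\theta\cdot\mathsf n$ along the flow is at least $1-(\theta\cdot\mathsf n)^2$. The angular densities along the flow are at most $C\sigma^d$. So $\int\theta\cdot\mathsf n\,d\nu\ge c\sigma^dt$, whereas $\int\theta\cdot\mathsf n\,d\mu=0$. Thus $\sigma^dt\le C\|h\|_\infty$.

A centered Gaussian has angular density $\sigma^d(\theta^\top\hat\Sigma^{-1}\theta)^{-d/2}/|\mathbb S^{d-1}|$. Translation changes this density by at most $C\sigma^dt$. So $\sigma^d\|\hat\Sigma_1-\hat\Sigma_2\|\le C\|h\|_\infty$ as well. This proves $P^d\asymp\sigma^d\Delta$ and admissibility.

*The radial map.* Repeating (7) and (8) with $\partial_\lambda$ in place of $\nabla_\theta$ gives $|\partial_\lambda\tau^d|\le C(\Delta r^d+P^d)$. Hence $|\tau^d-(ar)^d|\le C(\Delta r^d+P^d)$. For $r\ge P$, divide by $(ar)^{d-1}$. For $r\le P$, both $\tau$ and $ar$ are at most $CP$. ∎

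**Proof of Theorem 1(a).** Combine Lemma 6 and Theorem 3. Since $\Delta$ is bounded, a large value of $\sigma^d\Delta$ forces $\sigma$ to be large. So $\Omega\subset B(o,\sigma^2)$. ∎

**Proof of Theorem 1(b).** A semiconvex function that is differentiable on an open set is $C^1$ there. So if (b) fails, there are Gaussian pairs with $0<P_k\to0$, and points $x_k=(r_k,\theta_k)$ with $r_k\le K\sigma_k^2$, at which $u_k$ is not differentiable.

We pass to subsequences freely and assume $a_k\to a$. Since $d\ge2$, we have $\Delta_k\sigma_k^2\to0$. By (18), for each fixed $L$,
$$\sup_{\theta,\ r\le L\sigma_k^2}|\tau_{k,\theta}(r)-a_kr|\to0.\tag{20}$$
Also $U_k,V_k,\kappa_k\to0$ uniformly. Hence $\bar u_k\to ar^2/2$ and $\bar v_k\to s^2/(2a)$ locally uniformly.

*Step 1: local convergence of the potentials.* By (17) and Lemma 4, $\bar E_k\to0$ locally uniformly. By (9) and dominated convergence, $\int\bar E_k\,d\mu_k\to0$. Then (13) gives $\int|E_k|\,d\pi_k\to0$. Every fixed ball has $\mu_k$-mass bounded below. Therefore every point of the graph of the dilation by $a$ is a limit of contact pairs.

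No sequence of contact pairs $(x,y)$ can have $y$ bounded and $x\to\infty$. Otherwise, take $y'$ at distance $2$ from $\lim y$, in the limiting direction of $x$. Take contact pairs converging to the point of the graph with target $y'$. Exchanging the two targets lowers the total squared distance by an unbounded amount, which is impossible for contact pairs. The same argument applies with $x$ and $y$ exchanged.

So $u_k$ and $v_k$ are locally uniformly Lipschitz. Normalize $u_k(o)=0$. Any limit satisfies $u+v\ge b$, with equality on the graph of the dilation. By (17), $\nabla u=\nabla(ar^2/2)$ almost everywhere. Thus $u=ar^2/2$ and $v=s^2/(2a)$.

*Step 2: uniform control of contact pairs.* Apply Lemma 5 with $R$ fixed, let $k\to\infty$, and then let $R\to\infty$. We get $u_k\ge\bar u_k-o(1)$ and $v_k\ge\bar v_k-o(1)$ on all of $\mathbb H^d$. So $E_k\ge-o(1)$ on contact pairs. We claim that
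$$\mathsf c_{a_k}(x,y)\to0\quad\text{uniformly on contact pairs with }\min(r,s)\le L\sigma_k^2.\tag{21}$$
Lemma 4 gives $2+r\asymp2+s$. Along a sequence with bounded $r$, we have $\mathsf c_{a_k}=-E_k+o(1)$, and the claim follows.

If $r\to\infty$, then (X) is impossible. By (S), both $rs-b$ and $p_\theta(r)+q_\theta(s)-rs$ tend to zero. Lemma 2 gives $q_\theta''\asymp1$ in this range, so $s-\tau_\theta(r)\to0$. Now (20) proves (21).

*Step 3: charts.* We choose charts $\Xi_k$ with $\Xi_k(0)=x_k$. We write $x=\Xi_k(\xi)$, and write $y$ as the dilation by $a_k$ of $\Xi_k(\eta)$. The cost $\mathsf c_{a_k}$ then vanishes on the diagonal $\xi=\eta$. We arrange that it converges in $C^\infty_{\rm loc}$ to a function whose Taylor expansion at the origin starts with $\frac12Q(\xi-\eta)$, for a positive definite quadratic form $Q$.

If $r_k$ is bounded, take $\Xi_k(\xi)=\operatorname{Exp}_o(\operatorname{Log}_ox_k+\xi)$. The form $Q$ is nondegenerate because $\mathbb H^d$ has no conjugate points.

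If $r_k\to\infty$, let $J(t)=\frac12\operatorname{arcosh}^2t$ and $t_k=\cosh((1-a_k)r_k)$. Set
$$\epsilon_k^{-2}=\sinh(r_k)\sinh(a_kr_k)\,J'(t_k),\qquad\Xi_k(\xi_1,\xi')=\big(r_k+\xi_1,\ \exp_{\theta_k}(\epsilon_k\xi')\big),$$
where $\exp$ is the exponential map of the sphere. Since $J'(\cosh D)=D/\sinh D$, we have $\epsilon_k\le Ce^{-cr_k}$. With $\omega=\frac12\sinh r\,\sinh s\,|\theta-\theta'|^2$, equations (1) and (17) give
$$\mathsf c_{a_k}=\frac{a_k}2(\xi_1-\eta_1)^2+\lambda_k\,\frac{|\theta-\theta'|^2}{2\epsilon_k^2},$$
$$\lambda_k=\frac{\sinh r\,\sinh s}{\sinh r_k\,\sinh(a_kr_k)}\int_0^1\frac{J'(\cosh(r-s)+t\omega)}{J'(t_k)}\,dt.$$

On compact sets of $(\xi,\eta)$, the argument of $J'$ is comparable to $t_k$, and its derivatives are $O(t_k)$. For $t\ge1$ we have $J'(t)\asymp\log(2t)/t$ and $|t^jJ^{(j+1)}(t)|\le C_jJ'(t)$. So $\lambda_k$ is locally bounded in every $C^j$ and locally bounded away from zero. Also $|\theta-\theta'|^2/\epsilon_k^2\to|\xi'-\eta'|^2$ smoothly. This gives the required convergence.

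*Step 4: conclusion.* In both cases, the density of $\mu_k$ in the variable $\xi$ has a locally uniformly Lipschitz logarithm. In the second case this uses $r_k\le K\sigma_k^2$ and $\epsilon_kr_k^2\to0$. By (18), its ratio to the density of $\nu_k$ in the variable $\eta$ tends to $1$ locally uniformly.

By (21), and since $rs-b$ increases with $\alpha$, contact pairs with $\xi$ or $\eta$ bounded satisfy $\xi-\eta\to0$. The gradient of $\hat u_k=u_k-a_kr^2/2$ equals $-\nabla_\xi\mathsf c_{a_k}$ at the contact point, so it tends to zero locally uniformly.

Change coordinates linearly so that $Q=|\cdot|^2$. For a small fixed $\delta$, consider the cost and potential
$$\delta^{-2}\mathsf c_{a_k}(\delta\xi,\delta\eta)-\tfrac12|\xi|^2-\tfrac12|\eta|^2,\qquad\delta^{-2}\big(\hat u_k(\delta\xi)-\hat u_k(0)\big)+\tfrac12|\xi|^2.$$
Let $\mathcal C_1=\overline B_1$, and let $\mathcal C_2$ be the set of its contact points. For large $k$, we have $B_{1/3}\subset\mathcal C_2\subset B_3$. Almost every target has a unique contact point, so the restricted densities are transported onto each other.

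Divide both densities by the source density at the origin. For small $\delta$ and then large $k$, all hypotheses of the theorem in Section 2.1 hold. So $u_k$ is differentiable at $x_k$, a contradiction. ∎

### A.5 The linear layer and sample complexity

**Proof of Proposition 1.** Dilations are optimal by (17). Conversely, suppose that the layer $T$ is optimal, and take $o=m_1$. By continuity, all pairs $(x,Tx)$ are contact pairs. Comparing with the pair $(o,m_2)$ gives
$$b(x,Tx)\ge b(x,m_2)\ge-r\operatorname{dist}(o,m_2).$$
The depth of $T(r,\theta)$ grows linearly in $r$. By (2), its direction must therefore tend to $\theta$.

That limiting direction is $\Phi(\mathbf A\theta/|\mathbf A\theta|)$, where $\Phi$ is the action at infinity of the translation from $m_1$ to $m_2$. So $\Phi$ is an odd map of the sphere. A nontrivial translation moves its equator into an open hemisphere, and so is not odd. Hence $m_1=m_2$ and $\mathbf A\theta/|\mathbf A\theta|=\theta$ for all $\theta$. ∎

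**Proof of Corollary 1.** On $\Omega$, the function $\chi(x)=\operatorname{sign}b(x,Tx)$ is not almost everywhere constant. Killing fields span every tangent space. So there are a Killing field $X$ and $\phi\in C_c^\infty(\Omega)$ with $\int\chi\,X\phi\,d\mathrm{vol}\ne0$.

Let $\Phi_t$ be the flow of $X$. From here on, constants may depend on $\mu$ and $\nu$. For small $t>0$, it follows that $\chi\circ\Phi_{-t}\ne\chi$ on a subset of $\operatorname{supp}\phi$ of volume at least $ct$. On this subset, (16) shows that $T_{\Phi_t}=\Phi_t\circ T\circ\Phi_{-t}$ is at distance at least $c$ from $T$. Thus
$$\int_{\operatorname{supp}\phi}\operatorname{dist}(T,T_{\Phi_t})^2\,d\mathrm{vol}\ge ct.$$
Both source densities are bounded below on $\operatorname{supp}\phi$.

The derivatives along $X$ of the log-densities with respect to volume are $O(1+r^2)$, so the Fisher information is finite. The squared Hellinger distance between the two laws of the samples is therefore at most $Cnt^2$. Le Cam's two-point bound [22] with $t=c/\sqrt n$ proves the claim. ∎

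## References

1. A. Hoyos-Idrobo. Aligning hyperbolic representations: an optimal transport-based approach. arXiv:2012.01089.
2. D. Alvarez-Melis, Y. Mroueh, T. Jaakkola. Unsupervised hierarchy matching with optimal transport over hyperbolic spaces. AISTATS, 2020.
3. M. Nickel, D. Kiela. Poincaré embeddings for learning hierarchical representations. NeurIPS, 2017.
4. Y. Nagano, S. Yamaguchi, Y. Fujita, M. Koyama. A wrapped normal distribution on hyperbolic space for gradient-based learning. ICML, 2019.
5. O. Ganea, G. Bécigneul, T. Hofmann. Hyperbolic neural networks. NeurIPS, 2018.
6. R. McCann. Polar factorization of maps on Riemannian manifolds. Geom. Funct. Anal., 2001.
7. A. Figalli, N. Gigli. Local semiconvexity of Kantorovich potentials on non-compact manifolds. ESAIM COCV, 2011.
8. C. Villani. *Optimal Transport: Old and New*. Springer, 2009.
9. G. De Philippis, A. Figalli. Partial regularity for optimal transport maps. Publ. Math. IHÉS, 2015. arXiv:1209.5640.
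10. X.-N. Ma, N. Trudinger, X.-J. Wang. Regularity of potential functions of the optimal transportation problem. Arch. Ration. Mech. Anal., 2005.
11. G. Loeper. On the regularity of solutions of optimal transportation problems. Acta Math., 2009.
12. Y.-H. Kim, R. McCann. Continuity, curvature, and the general covariance of optimal transportation. arXiv:0712.3077.
13. P. Lee, J. Li. New examples on spaces of negative sectional curvature satisfying Ma–Trudinger–Wang conditions. arXiv:0911.3978.
14. M. Warren. Regularity for a log-concave to log-concave mass transfer problem with near Euclidean cost. arXiv:1007.3890.
15. J. Bertrand, B. Kloeckner. A geometric study of Wasserstein spaces: Hadamard spaces. J. Topol. Anal., 2012.
16. S. Yokota. Radial hyperbolic measures: shell geometry, pyramid limits, and Gaussian phase transitions. arXiv:2607.27605.
17. R. Flamary, K. Lounici, A. Ferrari. Concentration bounds for linear Monge mapping estimation and optimal transport domain adaptation. Preprint, 2019.
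18. A.-A. Pooladian, V. Divol, J. Niles-Weed. Minimax estimation of discontinuous optimal transport maps: the semi-discrete case. ICML, 2023.
19. A. Micheli, S. Sapora, A. Monod, S. Bhatt. Entropic Riemannian neural optimal transport. arXiv:2605.04255.
20. D. Haviv et al. When Riemann flows with Wasserstein: generative modeling of probability distributions on manifolds. arXiv:2609.25659.
21. J. Moser. A new proof of De Giorgi's theorem concerning the regularity problem for elliptic differential equations. Comm. Pure Appl. Math., 1960.
22. A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
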